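# Diffusion Earth Mover's Distance from Two Elementary Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong et al. (2021) introduced the Diffusion Earth Mover's Distance (EMD), a multiscale $L^1$ distance between datasets on a shared graph. Their main theorem says that, for data on a closed manifold, it is asymptotically equivalent to the EMD for a snowflake of the geodesic distance. We give a short, self-contained proof. It rests on a telescoping identity valid for every Markov kernel, a second moment bound and a gradient bound. For the heat kernel the two bounds take a few lines, and they recover the theorems of Leeb and Coifman behind the original proof without any pointwise kernel estimate. For the Gaussian diffusion operator both come from one integration by parts, so the graph is never compared with heat flow. The result is a finite-sample inequality that holds for all subsets of the data at once. We also make explicit two hypotheses that the original statement leaves tacit, and show that it is false without them.

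## 1. Introduction

Comparing many datasets by optimal transport is expensive, because each pair needs its own optimization. The Diffusion EMD $W_{\alpha,K}$ of Tong et al. (2021) instead diffuses each dataset over a graph built from the pooled data, and compares the results in $L^1$ at dyadic times. It is justified by their Corollary 3.1: if $X_i,X_j$ are sampled from distributions $\mu_i,\mu_j$ on a closed manifold $\mathcal M$, and $0<\alpha<1/2$, then

$$W_{\alpha,K}(X_i,X_j)\simeq W_{d_{\mathcal M}^{2\alpha}}(\mu_i,\mu_j)$$

as the sample sizes and the number of scales $K$ grow.

The existing proof imports two theories. The first is the approximation of heat flow by Gaussian kernels (Coifman & Lafon, 2006), which uses asymptotic expansions. The second is the work of Leeb & Coifman (2016), who build a diffusion metric, identify it using upper, lower and Hölder bounds on the heat kernel, and characterize the dual of its Lipschitz space. The step joining the two (Tong et al., 2021, proof of Cor. 2.1) has a gap. It uses $\|H_1\gamma\|_1\ge c\|\gamma\|_1$ for the heat operator $H_1$, which fails when $\gamma$ is an eigenfunction of high frequency.

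We use neither theory. One lemma proves the equivalence for any Markov kernel that moves mass and smooths functions at the diffusive rate, and we check these two properties directly. The outside tools are textbook ones: Kantorovich–Rubinstein duality, the divergence theorem and, for the heat kernel only, Bochner's formula and the maximum principle.

The paper contributes: (1) a one-page proof of the continuum equivalences, Theorems 1–3 of Tong et al.; (2) a direct proof of their Corollary 3.1 through a finite-sample bound; (3) examples showing that this corollary needs a limit on $K$ in terms of the sample size and some control of the pooled density. The original argument uses both conditions tacitly.

## 2. Preliminaries

**Notation.** Let $\mathcal M\subset\mathbb R^d$ be a smooth, connected, closed submanifold of dimension $r\ge1$, with geodesic distance $d_{\mathcal M}$ and volume measure $dy$. Fix $\alpha\in(0,1/2)$. Throughout, $K\ge0$ is an integer and $\epsilon=2^{-K}$. Positive constants $c,C$ depend only on $\mathcal M$, $\alpha$ and the bounds $A,B$ introduced below, never on $K$. We write $a\simeq b$ for $ca\le b\le Ca$.

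Densities are identified with measures, and $\|\cdot\|_1$ is the total variation (TV) norm. A Markov kernel $P$ acts on signed measures by $\int f\,d(\gamma P)=\int Pf\,d\gamma$. Gradients on $\mathcal M$ are regarded as vectors in $\mathbb R^d$, and $N_y$ is the orthogonal projection onto the normal space at $y$. Compactness and Taylor's formula give

$$d_{\mathcal M}(x,y)\simeq|x-y|,\qquad \|N_x-N_y\|\le C|x-y|,\qquad |N_y(x-y)|\le C|x-y|^2. \tag{1}$$

**Optimal Transport.** For a compact metric space with metric $\varrho$, the EMD $W_\varrho(\mu,\nu)$ is the infimum of $\int\varrho\,d\pi$ over couplings $\pi$ of $\mu$ and $\nu$. By Kantorovich–Rubinstein duality (Villani, 2003, Thm. 1.14), it equals the supremum of $\int f\,d(\mu-\nu)$ over functions $f$ that are 1-Lipschitz for $\varrho$. Put

$$\|f\|_\Lambda=\max\Big\{\|f\|_\infty,\ \sup_{x\ne y}\frac{|f(x)-f(y)|}{d_{\mathcal M}(x,y)^{2\alpha}}\Big\},\qquad \|\gamma\|_*=\sup_{\|f\|_\Lambda\le1}\int f\,d\gamma .$$

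For probability measures $\mu,\nu$, a signed measure $\gamma$ and a function $\theta$,

$$\|\mu-\nu\|_*\simeq W_{d_{\mathcal M}^{2\alpha}}(\mu,\nu),\qquad \|\theta\gamma\|_*\le2\|\theta\|_\Lambda\|\gamma\|_* . \tag{2}$$

The first relation is duality, after subtracting from $f$ its value at one point. The second follows from $\|\theta f\|_\Lambda\le2\|\theta\|_\Lambda\|f\|_\Lambda$.

**Diffusion Operators.** Let $H_s=e^{s\Delta}$ be the heat operator, where $\Delta=\operatorname{div}\nabla$, and let $h_s$ be its kernel. Define Gaussian smoothing by

$$g(x,y)=\epsilon^{-r/2}e^{-|x-y|^2/\epsilon},\qquad G\gamma(x)=\int g(x,y)\,\gamma(dy).$$

A ball of radius $s$ in $\mathcal M$ has volume at most $Cs^r$, and at least $cs^r$ if $s\le1$. Summing over shells of width $\sqrt\epsilon$ therefore gives

$$G1\simeq1,\qquad \int g(x,y)|x-y|^p\,dy\le C\epsilon^{p/2}\quad(0\le p\le6). \tag{3}$$

Let $\rho$ be a positive probability density with $\|\log\rho\|_{C^2}\le B$. Its density-normalized diffusion operator $P_\rho$ (Coifman & Lafon, 2006) is the Markov kernel defined by

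$$q=G\rho,\qquad Z=G(\rho/q),\qquad T\gamma=\frac{G(\gamma/q)}{Z},\qquad P_\rho f=T(f\rho). \tag{4}$$

By (3), $q\simeq Z\simeq1$.

## 3. EMD through Dyadic Powers of a Markov Kernel

For a sequence $(u_t)_{t\ge1}$ in a normed space $E$, set

$$S_E(u_t)=\|u_{2^K}\|_E+\sum_{k=0}^{K-1}2^{-(K-k-1)\alpha}\,\|u_{2^{k+1}}-u_{2^k}\|_E .$$

The weights have sum at most $C$. We need just two properties of a kernel.

**Definition 1.** A Markov kernel $P$ on $\mathcal M$ is *diffusive* with constant $A$ if, for all integers $1\le t\le2^K$, all $x,x'\in\mathcal M$ and all bounded measurable $f$,

$$\int d_{\mathcal M}(x,y)^2\,P^t(x,dy)\le At\epsilon, \tag{D}$$

$$|P^tf(x)-P^tf(x')|\le A\|f\|_\infty\frac{d_{\mathcal M}(x,x')}{\sqrt{t\epsilon}} . \tag{L}$$

**Lemma 1.** *Let $P$ be diffusive and let $\gamma$ be a finite signed measure. Put $\lambda_k=(2^k\epsilon)^\alpha$ and $\Sigma(\gamma)=\sum_{k=0}^K\lambda_k\|\gamma P^{2^k}\|_1$. Then*

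$$S_{\rm TV}(\gamma P^t)\simeq\Sigma(\gamma),\qquad c\|\gamma\|_*-\epsilon^\alpha\|\gamma\|_1\le\Sigma(\gamma)\le C\|\gamma\|_* .$$

*Proof.* Let $a_k=\|\gamma P^{2^k}\|_1$. Let $b_k=\|\gamma P^{2^{k+1}}-\gamma P^{2^k}\|_1$ for $k<K$, and $b_K=a_K$. Then $b_k\le2a_k$, $a_k\le\sum_{l\ge k}b_l$ and $\sum_{k\le l}\lambda_k\le C\lambda_l$. Hence $\sum\lambda_kb_k\simeq\sum\lambda_ka_k$, which is the first claim.

For the lower bound, let $\|f\|_\Lambda\le1$. By (D) and Jensen's inequality, $\|f-P^tf\|_\infty\le(At\epsilon)^\alpha$. Integrate the telescoping identity

$$f=(f-Pf)+\sum_{k=0}^{K-1}P^{2^k}\big(f-P^{2^k}f\big)+P^{2^K}f$$

against $\gamma$. This gives the required bound

$$\int f\,d\gamma\le A^\alpha\epsilon^\alpha\|\gamma\|_1+A^\alpha\sum_{k<K}\lambda_ka_k+a_K .$$

For the upper bound, choose $f_k$ with $|f_k|\le1$ and $a_k=\int P^{2^k}f_k\,d\gamma$. Then $\Sigma(\gamma)=\int F\,d\gamma$, where $F=\sum_k\lambda_kP^{2^k}f_k$ satisfies $\|F\|_\infty\le C$. For points at distance $s=d_{\mathcal M}(x,x')>0$, use (L) on the terms with $2^k\epsilon>s^2$ and the trivial bound on the rest. With $l=K-k$,

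$$|F(x)-F(x')|\le As\sum_{2^{-l}>s^2}2^{l(1/2-\alpha)}+2\sum_{2^{-l}\le s^2}2^{-l\alpha}\le Cs^{2\alpha},$$

because $0<\alpha<1/2$. Thus $\|F\|_\Lambda\le C$. ∎

## 4. Equivalence for the Diffusion Earth Mover's Distance

We apply Lemma 1 first to the heat kernel and then to $P_\rho$. The two applications are independent.

### 4.1. Relation to EMD for the Heat Kernel

Following Leeb and Coifman, Tong et al. consider

$$D_\alpha(x,y)=\sum_{k\ge0}2^{-k\alpha}\|h_{2^{-k}}(x,\cdot)-h_{2^{-k}}(y,\cdot)\|_1,$$

$$\widehat W(\mu,\nu)=\|H_1(\mu-\nu)\|_1+\sum_{k\ge0}2^{-k\alpha}\|(H_{2^{-k-1}}-H_{2^{-k}})(\mu-\nu)\|_1 .$$

**Lemma 2.** *The kernel $H_\epsilon$ is diffusive with a constant depending only on $\mathcal M$.*

*Proof.* The functions $\psi_z(y)=|y-z|^2$ satisfy $\Delta\psi_z\le C$ uniformly in $z\in\mathcal M$. So $H_s\psi_z(z)=\int_0^sH_\tau\Delta\psi_z(z)\,d\tau\le Cs$, which gives (D) by (1).

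Choose $\kappa\ge0$ with $\operatorname{Ric}\ge-\kappa$, and let $u=H_sf$ with $f$ smooth. We have $(\partial_s-\Delta)u^2=-2|\nabla u|^2$, and Bochner's formula gives

$$(\partial_s-\Delta)|\nabla u|^2=-2|\nabla^2u|^2-2\operatorname{Ric}(\nabla u,\nabla u)\le2\kappa|\nabla u|^2 .$$

Hence $\Phi=s|\nabla u|^2+(\kappa+\frac12)u^2$ satisfies $(\partial_s-\Delta)\Phi\le0$ for $s\le1$. The maximum principle yields $s|\nabla u|^2\le(\kappa+\frac12)\|f\|_\infty^2$, which is (L) for smooth $f$. Smooth test functions determine $\|h_s(x,\cdot)-h_s(x',\cdot)\|_1$, so (L) holds for all bounded $f$. ∎

This proof does not need the embedding to be isometric. By Whitney's embedding theorem, it therefore covers every connected closed Riemannian manifold. So does the next statement, which comprises Theorems 1–3 of Tong et al.

**Theorem 1.** *We have $D_\alpha\simeq d_{\mathcal M}^{2\alpha}$, and for all probability measures $\mu,\nu$ on $\mathcal M$,*

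$$\widehat W(\mu,\nu)\simeq W_{D_\alpha}(\mu,\nu)\simeq W_{d_{\mathcal M}^{2\alpha}}(\mu,\nu).$$

*Proof.* Apply Lemma 1 to $P=H_\epsilon$ and $\gamma=\mu-\nu$, reverse the order of summation, and let $K\to\infty$. By (2),

$$\widehat W(\mu,\nu)\simeq\sum_{k\ge0}2^{-k\alpha}\|H_{2^{-k}}(\mu-\nu)\|_1\simeq W_{d_{\mathcal M}^{2\alpha}}(\mu,\nu).$$

For $\mu=\delta_x$ and $\nu=\delta_y$, the second equivalence reads $D_\alpha(x,y)\simeq d_{\mathcal M}(x,y)^{2\alpha}$. Integrating this against couplings gives $W_{D_\alpha}\simeq W_{d_{\mathcal M}^{2\alpha}}$. ∎

### 4.2. Formulation on Data Graphs

Let $V\subset\mathcal M$ consist of $n$ points, and let $\mathbf K_{xy}=e^{-|x-y|^2/\epsilon}$ for $x,y\in V$. Put $\mathbf M=\mathbf Q^{-1}\mathbf K\mathbf Q^{-1}$ and $\mathbf P=\mathbf D^{-1}\mathbf M$, where $\mathbf Q$ and $\mathbf D$ are the diagonal matrices of row sums of $\mathbf K$ and $\mathbf M$. For subsets $X_i,X_j\subseteq V$ of sizes $n_i,n_j\ge1$, the Diffusion EMD of Tong et al., with their choice $\epsilon=2^{-K}$, is

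$$W_{\alpha,K}(X_i,X_j)=S_{\ell^1(V)}\Big(\mathbf P^t\big(\mathbf 1_{X_i}/n_i-\mathbf 1_{X_j}/n_j\big)\Big).$$

Write $\hat\rho,\hat\mu_i,\hat\mu_j$ for the uniform probability measures on $V,X_i,X_j$. Our only assumption on the points is that together they approximate a density $\rho$ as in Sec. 2:

$$W_{d_{\mathcal M}}(\hat\rho,\rho)\le\epsilon^{r+2}. \tag{5}$$

### 4.3. Relation to EMD for Data Graphs

We use two lemmas, both proved in Appendix A. The first is the discrete-time counterpart of Lemma 2. The second replaces sums by integrals.

**Lemma 3.** *The kernel $P_\rho$ is diffusive with a constant depending only on $\mathcal M$ and $B$. Moreover, $|\nabla q|+|\nabla Z|\le C$.*

**Lemma 4.** *There is $K_0=K_0(\mathcal M,B)$ such that the following holds. Suppose that $K\ge K_0$ and that (5) holds. Put $\gamma=\hat\mu_i-\hat\mu_j$ and $u_t=P_\rho^{t-1}T\gamma$. Then*

$$\big|W_{\alpha,K}(X_i,X_j)-S_{L^1(\rho)}(u_t)\big|\le C\sqrt\epsilon .$$

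**Theorem 2.** *Suppose that $\|\log\rho\|_{C^2}\le B$, that $K\ge K_0$ and that $V$ satisfies (5). Then for all nonempty $X_i,X_j\subseteq V$,*

$$c\,W_{d_{\mathcal M}^{2\alpha}}(\hat\mu_i,\hat\mu_j)-C2^{-K\alpha}\le W_{\alpha,K}(X_i,X_j)\le C\,W_{d_{\mathcal M}^{2\alpha}}(\hat\mu_i,\hat\mu_j)+C2^{-K\alpha},$$

*where $c,C$ depend only on $\mathcal M,\alpha,B$.*

*Proof.* Let $\theta=Z/q$. Then $\theta\simeq1$, and $\|\theta^{\pm1}\|_\Lambda\le C$ by Lemma 3. Since

$$P_\rho(x,dy)=\frac{g(x,y)\rho(y)}{Z(x)q(y)}\,dy$$

and $g$ is symmetric, every signed measure $\omega$ satisfies $(\theta\omega)P_\rho=G(\omega/q)\,\rho/q=(T\omega)\,\theta\rho$. By induction, in the notation of Lemma 4,

$$(\theta\gamma)P_\rho^t=u_t\,\theta\rho . \tag{6}$$

Writing $\approx$ for equivalence up to an additive error $C\epsilon^\alpha$, we obtain

$$W_{\alpha,K}(X_i,X_j)\overset{(a)}{\approx}S_{L^1(\rho)}(u_t)\overset{(b)}{\simeq}S_{\rm TV}\big((\theta\gamma)P_\rho^t\big)\overset{(c)}{\approx}\|\theta\gamma\|_*\overset{(d)}{\simeq}W_{d_{\mathcal M}^{2\alpha}}(\hat\mu_i,\hat\mu_j).$$

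Step (a) is Lemma 4 and step (b) is (6). Step (c) is Lemma 1, which applies by Lemma 3, with $\|\theta\gamma\|_1\le C$. Step (d) is (2), applied to $\theta$ and $1/\theta$. ∎

The main theorem of Tong et al. now follows from the law of large numbers; Appendix A gives the details.

**Corollary 1.** *Let $X_1,\dots,X_m$ be independent i.i.d. samples of sizes $n_1,\dots,n_m$ from $\mu_1,\dots,\mu_m$. Let $V=\bigcup_lX_l$ and $n=\sum_ln_l$. Suppose the pooled distribution $\rho=\sum_l(n_l/n)\mu_l$ has a density with $\|\log\rho\|_{C^2}\le B$. Let $\min(K,n_i,n_j)\to\infty$ with $2^{(r+2)^2K}=o(n)$. If $\mu_i\ne\mu_j$, then with probability tending to one,*

$$W_{\alpha,K}(X_i,X_j)\simeq W_{d_{\mathcal M}^{2\alpha}}(\mu_i,\mu_j),$$

*with constants depending only on $\mathcal M,\alpha,B$. If $\mu_i=\mu_j$, then $W_{\alpha,K}(X_i,X_j)\to0$ in probability.*

The individual $\mu_l$ need not have smooth densities or full support.

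## 5. The Two Hypotheses

Tong et al. state their corollary with no relation between $K$ and $n$ and no condition on $\rho$. Their proof, however, sends the sample sizes to infinity before $K$, an order of limits that Corollary 1 includes. It also invokes the approximation of Coifman and Lafon, which expands the sampling density to second order and divides by it. Neither hypothesis can simply be deleted.

**Too many scales.** Take two samples of size $n/2$ from any bounded densities, and let $2^K\ge n^{7/r}$. By a union bound, with probability $1-O(1/n)$ all points are at least $n^{-3/r}$ apart. Then for $x\ne y$,

$$\mathbf P_{xy}\le n\mathbf K_{xy}\le n\exp(-2^{K/7}).$$

So the $\ell^1$ operator norm of $\mathbf P^{2^K}-\mathbf I$ is at most $2^{K+1}n^3\exp(-2^{K/7})$, which tends to zero. Hence $W_{\alpha,K}(X_1,X_2)\ge2-o(1)$, however close $\mu_1$ and $\mu_2$ are. A restriction $K=O(\log n)$ is thus necessary.

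**An oscillating density.** On the unit circle, let $\mu_2$ be uniform and $\mu_1=(1+\cos Lx)\mu_2$ for an integer $L\ge1$, and take $n_1=n_2$. The two measures give each period the same mass, so $W_{d_{\mathcal M}^{2\alpha}}(\mu_1,\mu_2)\le(2\pi/L)^{2\alpha}$.

Fix $L$ and pass to the limit as in Corollary 1. Since $G\phi\to\sqrt\pi\,\phi$ uniformly for continuous $\phi$, the function $\theta$ converges uniformly to a multiple of $(1+\frac12\cos Lx)^{-1}$. Comparing total masses in (6) gives $\|u_{2^K}\|_{L^1(\rho)}\ge|\int\theta\,d\gamma|/\|\theta\|_\infty$. By Lemma 4, up to an error that vanishes in probability,

$$W_{\alpha,K}(X_1,X_2)\ge\frac12\left|\int\frac{\cos Lx}{1+\frac12\cos Lx}\,d\mu_2\right|=\frac2{\sqrt3}-1 .$$

As $L$ is arbitrary, the equivalence constants cannot be independent of $\rho$.

## 6. Conclusion

The equivalence of Diffusion EMD with the snowflake EMD comes down to a second moment bound and a gradient bound, and both can be checked directly on the Gaussian operator. This removes heat kernel estimates, operator asymptotics and the intermediate diffusion metric from the proof, and it gives an explicit error $O(2^{-K\alpha})$. We have not optimized the exponent $(r+2)^2$ or the $C^2$ condition in Corollary 1.

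# Supplemental Material

Appendix A contains the three proofs deferred from Sec. 4.3. Appendix B discusses earlier work and the origin of the techniques.

## A. Proofs of Section 4.3

### A.1. Proof of Lemma 3

Write $P=P_\rho$ and $w=\rho/q\simeq1$, so that $Pf=G(wf)/Z$. Fix $x\in\mathcal M$ and a unit tangent vector $v$ at $x$. Let $Y$ have law $P(x,\cdot)$. By (3), $\mathbb E|Y-x|^2\le C\epsilon$.

**Integration by parts.** Consider the tangent field $\xi(y)=v-N_yv$. Its divergence is $\langle N_yv,\mathbf h(y)\rangle$, where $\mathbf h$ is the trace of the second fundamental form. For $\phi\in C^1(\mathcal M)$, differentiate under the integral and then apply the divergence theorem to $g(x,\cdot)\phi\,\xi$:

$$\partial_vG\phi(x)=\frac2\epsilon\int\langle v,y-x\rangle\,\phi(y)\,g(x,y)\,dy=G\big(\langle v,\nabla\phi\rangle+R\phi\big)(x), \tag{7}$$

where

$$R(y)=\Big\langle N_yv,\ \mathbf h(y)+\frac2\epsilon N_y(y-x)\Big\rangle .$$

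Since $N_xv=0$, (1) gives $|R(y)|\le C(|y-x|+|y-x|^3/\epsilon)$. Hence $G(R^2)(x)\le C\epsilon$ by (3).

Take $\phi=\rho$ in (7). Because $\nabla\log\rho$ is Lipschitz, (3) gives

$$\partial_v\log q(x)=\frac{G\big(\rho\,(\langle v,\nabla\log\rho\rangle+R)\big)(x)}{G\rho(x)}=\partial_v\log\rho(x)+O(\sqrt\epsilon).$$

As $x$ and $v$ are arbitrary, $|\nabla q|\le C$ and $|\nabla\log w|\le C\sqrt\epsilon$ on $\mathcal M$.

Now take $\phi=wf$ in (7), with $f\in C^1$, and divide by $Z(x)$. With $\tilde R=R+\langle v,\nabla\log w\rangle$, we get

$$\frac2\epsilon\,\mathbb E\big[\langle v,Y-x\rangle f(Y)\big]=\mathbb E\langle v,\nabla f(Y)\rangle+\mathbb E\big[\tilde R(Y)f(Y)\big],\qquad \mathbb E\tilde R(Y)^2\le C\epsilon . \tag{8}$$

**Property (D).** For $f=1$, the left side of (8) is $\partial_v\log Z(x)$ and the right side is $O(\sqrt\epsilon)$. So $|\nabla Z|\le C$, and the tangential part of $\mathbb E(Y-x)$ is $O(\epsilon)$. The normal part is $O(\epsilon)$ by (1). For $\psi_z(y)=|y-z|^2$ with $z\in\mathcal M$, it follows that

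$$P\psi_z(x)-\psi_z(x)=\mathbb E|Y-x|^2+2\langle x-z,\mathbb E(Y-x)\rangle\le C\epsilon .$$

Iterating gives $P^t\psi_z(z)\le Ct\epsilon$, which is (D) by (1).

**Property (L).** For bounded $f$, let $\sigma_f=\big(P(f^2)-(Pf)^2\big)^{1/2}$. The function $Pf$ is smooth, and the quotient rule gives

$$\partial_vPf(x)=\frac2\epsilon\,\mathbb E\big[\langle v,Y-x\rangle\,(f(Y)-Pf(x))\big].$$

Apply Cauchy–Schwarz to this formula, first directly and then after using (8) for the function $f-Pf(x)$. This gives

$$|\nabla Pf|\le C\epsilon^{-1/2}\sigma_f,\qquad |\nabla Pf|\le P|\nabla f|+C\epsilon^{1/2}\sigma_f,$$

where the second bound requires $f\in C^1$. Use $a^2-b^2\le2a(a-b)$ with $a=|\nabla Pf|$ and $b=P|\nabla f|$, followed by Jensen's inequality. For a constant $C_1$, we obtain

$$\epsilon|\nabla Pf|^2\le C_1\sigma_f^2,\qquad |\nabla Pf|^2\le P\big(|\nabla f|^2\big)+C_1\sigma_f^2 . \tag{9}$$

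We can now imitate Lemma 2. For bounded $f$, put $\Phi_0=2C_1f^2$ and

$$\Phi_t=t\epsilon|\nabla P^tf|^2+2C_1(P^tf)^2\qquad(t\ge1).$$

For $0\le t\le2^K$, applying (9) to $P^tf$ gives

$$\Phi_{t+1}-P\Phi_t\le(t\epsilon+1-2)\,C_1\sigma_{P^tf}^2\le0 .$$

At $t=0$ only the first bound in (9) is used, so $f$ need not be differentiable. Hence $\Phi_t\le P^t\Phi_0\le2C_1\|f\|_\infty^2$, which gives (L). ∎

### A.2. Proof of Lemma 4

Define $\hat q,\hat Z,\hat T,\hat P$ on all of $\mathcal M$ by (4), with $\hat\rho$ in place of $\rho$. Put $\hat u_t=\hat P^{t-1}\hat T\gamma$. Since $\mathbf P_{xy}=g(x,y)/(n\hat Z(x)\hat q(y))$, the restriction of $\hat u_t$ to $V$ is $n\mathbf P^t(\mathbf 1_{X_i}/n_i-\mathbf 1_{X_j}/n_j)$. Thus

$$W_{\alpha,K}(X_i,X_j)=S_{L^1(\hat\rho)}(\hat u_t).$$

We remove the hats using the submultiplicative norm $\|\phi\|_{(\epsilon)}=\|\phi\|_\infty+\sqrt\epsilon\operatorname{Lip}\phi$. It satisfies

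$$\|1/q\|_{(\epsilon)}+\|1/Z\|_{(\epsilon)}\le C,\qquad \|g(x,\cdot)\|_{(\epsilon)}\le C\epsilon^{-r/2},\qquad \|u_t\|_{(\epsilon)}\le C\epsilon^{-r/2}.$$

The first bound comes from Lemma 3 and the second from differentiating $g$. Together they give the third for $t=1$, as $\|\gamma\|_1\le2$. For later $t$, use $\|u_{t-1}\|_\infty\le\|u_1\|_\infty$ and (L) for a single step.

Let $\delta=\epsilon^{(r+3)/2}$. By (5),

$$\Big|\int\phi\,d(\hat\rho-\rho)\Big|\le\delta\epsilon^{r/2}\|\phi\|_{(\epsilon)},\qquad\text{so}\qquad \|G(\phi\hat\rho)-G(\phi\rho)\|_\infty\le C\delta\|\phi\|_{(\epsilon)} . \tag{10}$$

Choose $K_0$ so that $\delta$ is small. Taking $\phi=1$ in (10) gives $\hat q=(1+O(\delta))q$. Taking $\phi=1/q$ then gives $\hat Z=(1+O(\delta))G(\hat\rho/q)=(1+O(\delta))Z$. Hence, for every signed measure $\omega$,

$$|\hat T\omega-T\omega|\le C\delta\,G|\omega| .$$

For both $\omega=\gamma$ and $\omega=u_t\hat\rho$ we have $G|\omega|\le C\epsilon^{-r/2}$. Combining this with (10) for $\phi=u_t/q$ gives

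$$\|\hat u_1-u_1\|_\infty+\|\hat Pu_t-P_\rho u_t\|_\infty\le C\delta\epsilon^{-r/2}=C\epsilon^{3/2}.$$

The operator $\hat P$ contracts the supremum norm, and

$$\hat u_{t+1}-u_{t+1}=\hat P(\hat u_t-u_t)+(\hat P-P_\rho)u_t .$$

Therefore $\|\hat u_t-u_t\|_\infty\le Ct\epsilon^{3/2}\le C\sqrt\epsilon$ for $t\le2^K$.

Finally, by (10), the norms of $u_t$ in $L^1(\hat\rho)$ and in $L^1(\rho)$ differ by at most $C\delta$. The same holds for $u_{2t}-u_t$. The weights in $S$ have bounded sum, so the lemma follows. ∎

### A.3. Proof of Corollary 1

The sample points are almost surely distinct, since $\rho$ has a density. For $0<s\le1$, partition $\mathcal M$ into at most $Cs^{-r}$ cells $F$ of geodesic diameter at most $s$. Each $\hat\rho(F)$ has mean $\rho(F)$ and, by independence, variance at most $\rho(F)/n$. Matching mass within cells first and then using Cauchy–Schwarz,

$$\mathbb E\,W_{d_{\mathcal M}}(\hat\rho,\rho)\le s+C\sum_F\mathbb E|\hat\rho(F)-\rho(F)|\le s+C\sqrt{s^{-r}/n}.$$

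With $s=n^{-1/(r+2)}$, the right side is at most $Cn^{-1/(r+2)}$. By Markov's inequality, (5) fails with probability at most $C\big(2^{(r+2)^2K}/n\big)^{1/(r+2)}$, which tends to zero.

The same estimate gives $W_{d_{\mathcal M}}(\hat\mu_l,\mu_l)\to0$ in probability for $l=i,j$. By Jensen's inequality, $W_{d_{\mathcal M}^{2\alpha}}\le(W_{d_{\mathcal M}})^{2\alpha}$. The triangle inequality then shows that

$$W_{d_{\mathcal M}^{2\alpha}}(\hat\mu_i,\hat\mu_j)\to W:=W_{d_{\mathcal M}^{2\alpha}}(\mu_i,\mu_j)\quad\text{in probability}.$$

Theorem 2 now gives $cW-o(1)\le W_{\alpha,K}(X_i,X_j)\le CW+o(1)$ in probability. If $W=0$, this is the claim. If $W>0$, the errors are absorbed by replacing $c,C$ with $c/2,2C$. ∎

## B. Related Work

Multiscale $L^1$ approximations of the EMD were developed with grids by Indyk & Thaper (2003) and with wavelets by Shirdhonkar & Jacobs (2008). Aimar et al. (2026) give a recent Euclidean construction based on Besov theory.

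The closest work is that of Leeb & Coifman (2016), to whom Theorem 1 is due. The equivalence between sums of averages and sums of differences already appears in Coifman & Leeb (2013). Their theory covers more general semigroups and product spaces, which we do not treat. Describing Hölder classes by semigroups and dyadic telescoping is classical (Taibleson, 1964; Butzer & Berens, 1967), and Lemma 1 is a finite-scale argument of that kind. The saving comes from working with the geodesic distance from the start. The identification of $D_\alpha$ is then the special case of two point masses, and no lower bound on the kernel is needed.

A second line of work studies graph diffusions on sampled manifolds. Cheng & Wu (2026) compare powers of the transition matrix with the heat semigroup through the heat parametrix, for positive $C^3$ densities. Their sampling rates for fixed test functions are much sharper than ours. Calder et al. (2020) prove Lipschitz estimates for graph Poisson equations by coupling random walks. We know of no earlier statement of Theorem 2.

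The techniques in Lemmas 2 and 3 also have standard sources. The function $\Phi$ comes from Bernstein's method, and the resulting gradient bound is a form of the reverse Poincaré inequality (Bakry et al., 2014). Related passages from one-step to multi-step regularity appear in Altschuler & Chewi (2024). Equation (8) is Gaussian integration by parts (Stein, 1981), with a remainder that accounts for curvature and for the sampling density.
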